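\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\EX{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\E{\mathcal{E}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\bz{{\bf z}}
\def\gl{\lambda}
\def\op{{\rm op}}
\def\hL{\widehat{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}

\title{Exact Generalisation Errors for Metric and Similarity Learning:\\ the Price of a Learned Offset and an Indefinite Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric learning model of Cao, Guo and Ying differs from its predecessor in two ways: the offset is learned, and the matrix may be indefinite. Their generalisation bound is insensitive to both changes. We ask what the changes cost. We append $d$ irrelevant Gaussian features to an arbitrary fixed task and study the Frobenius-regularised solution from $n\gg d$ examples. With a fixed offset and a positive semi-definite matrix, the new features cause no overfitting, and the same holds for similarity learning. Either change alone raises the required sample size to order $d^2$. In that range we determine the exact limits of the empirical and true errors. They are given by a convex problem whose parameter is $d^2/(2n)$ for indefinite matrices and $d^2/(4n)$ for positive semi-definite ones. For $d\ll n\ll d^2$ the learned matrix converges, but to the solution of another problem: similarity learning with a separate offset for every example. As a result, the learned metric can be almost as bad as guessing although the label is one of the features, and more data can make it worse.
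\end{abstract}

\section{Introduction}

One reason to learn a distance from data is that the Euclidean distance is easily swamped by features unrelated to the label. Metric learning fits the matrix in $d_M(x,x')=(x-x')^\top M(x-x')$ so that pairs with equal labels fall below an offset $b$ and other pairs fall above it. Similarity learning does the corresponding thing with $s_M(x,x')=x^\top Mx'$. In both cases one hopes that $M$ will discard the irrelevant features.

Jin, Wang and Zhou \cite{Jin} analysed regularised metric learning with a fixed offset and a positive semi-definite (PSD) matrix. Cao, Guo and Ying \cite{Cao} learned the offset, allowed any symmetric matrix, and proved Rademacher bounds. For inputs of squared length about $d$, their Frobenius-norm bound has order $d/\sqrt{n\gl}$. Their argument gives this order whether or not the offset is learned, whether or not $M$ is PSD, and for metrics and similarities alike. Later work uses robustness \cite{Bellet}, sharper stability arguments \cite{Lei} or intrinsic dimension \cite{Palias}, or treats related models \cite{Guo,Jain}. Verma and Branson \cite{Verma} study uninformative features and give upper and worst-case lower bounds. These results bound the error. They do not say what the estimator converges to on a given high-dimensional distribution, or whether the variants above behave differently.

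In this paper we answer both questions when a fixed task, with input $\xi\in\R^k$ and label $y$, is padded with $d$ independent Gaussian features and $n/d\to\infty$. The outcome is governed by the limit $\gamma$ of the following ratio.
\begin{center}
\begin{tabular}{l|cc}
 & learned offset & fixed offset\\ \hline
symmetric $M$ & $d^2/(2n)$ & $d^2/(2n)$\\
PSD $M$ & $d^2/(4n)$ & no overfitting
\end{tabular}
\end{center}
Similarity learning does not overfit either. In the three remaining cases, for $\gamma<\infty$, the optimal value tends to
$$\min_{A,\beta,\tau,\ \|h\|_2\le\tau\sqrt\gamma}\ \EX\bigl[1+r\bigl(d_A(\xi,\xi')-\beta+\tau(G+G'+\sqrt2W)+h+h'\bigr)\bigr]_++\gl\Bigl(\|A\|_F^2+\frac{\tau^2}2\Bigr).$$
Here $r=\pm1$ records whether the labels agree, $G,G',W$ are independent standard normal variables, $h=h(\xi,y,G)$ and $h'=h(\xi',y',G')$. The empirical error tends to the first term. The true error tends to the same term with $h$ deleted.

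The reason is visible in $d_M(x_i,x_j)=x_i^\top Mx_i+x_j^\top Mx_j-2x_i^\top Mx_j$. Once $n\gg d$, the weights on the irrelevant features cannot fit the $n^2$ cross terms, which act as fresh noise. They can still fit the $n$ diagonal terms until $n\gg d^2$, and so they store one number $h$ per training example. A PSD matrix needs an unbounded trace to do this. A fixed offset forbids such a trace, whereas a learned offset cancels it at no cost.

To our knowledge these are the first exact high-dimensional limits for metric learning on all pairs of a sample. The closest results concern ellipsoid fitting \cite{BM,KS} and learning with quadratic features \cite{Erba,Wen} at $n\asymp d^2$. There each term of the loss involves one example, so there are no cross terms. We use Gordon's comparison in its convex form \cite{Gordon,TOH}, and we adapt the universality argument of \cite{MS,BM}. The constant $1/4$ comes from the statistical dimension of the PSD cone \cite{ALMT}, as it does in ellipsoid fitting, and a ball of radius $\sqrt\gamma$ also appears in projection pursuit \cite{MZ}. The main additional steps show that the solution has no large eigenvalue on the irrelevant features (Lemma \ref{lem:flat}), and that the cross terms behave like independent noise whatever is stored in the diagonal terms (Lemma \ref{lem:cross}).

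Section \ref{sec:model} sets out the formulations and the data model. The limit theorems are proved in Section \ref{sec:main} and applied to examples in Section \ref{sec:exm}. Section \ref{sec:end} lists what remains open, and the Appendix contains the probabilistic tools.

\medskip
\noindent{\bf Notation:} $\S^d$ and $\S^d_+$ are the symmetric and the PSD $d\times d$ matrices, with $\langle M,N\rangle=\Tr(MN)$. We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_{\rm tr}$ for the Frobenius, spectral and trace norms, and $A\oplus N$ for a block-diagonal matrix. For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell^1$-norm. For random variables, $\|\cdot\|_2$ is the $L^2$-norm. We put $\av a_{ij}=\frac1{n(n-1)}\sum_{i\ne j}a_{ij}$. Constants $C$ do not depend on $n$ or $d$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

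\section{Learning Formulations and Data Model}\label{sec:model}

Let $\zeta=(\xi,y)$ have a fixed distribution, where $\xi\in\R^k$, $\EX|\xi|^2<\infty$, and $y$ takes finitely many values, at least two, each with positive probability. The input is $x=(\xi,u)\in\R^{k+d}$, where $u\sim N(0,I_d)$ is independent of $\zeta$. The sample $\bz$ consists of $n$ independent copies of $(x,y)$. Throughout, $\gl>0$ is fixed and
$$d\to\infty,\qquad n/d\to\infty.$$
A prime marks an independent copy. Let $r=1$ if $y=y'$ and $r=-1$ otherwise, and define $r_{ij}$ likewise. The empirical and true errors are
$$\E_\bz(M,b)=\av\bigl[1+r_{ij}(d_M(x_i,x_j)-b)\bigr]_+,\qquad \E(M,b)=\EX\bigl[1+r(d_M(x,x')-b)\bigr]_+.$$
The probability of misjudging a new pair is $\mathcal R(M,b)=\PR\{r(d_M(x,x')-b)\ge0\}\le\E(M,b)$.

Fix $b_0\in\R$. We minimise $\E_\bz(M,b)+\gl\|M\|_F^2$ over one of four sets:
$$\begin{array}{llll}
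{\rm(F1)}& M\in\S^{k+d},\ b\in\R;\qquad\qquad&{\rm(F2)}& M\in\S^{k+d},\ b=b_0;\\[2pt]
{\rm(F3)}& M\in\S_+^{k+d},\ b\in\R;&{\rm(F4)}& M\in\S_+^{k+d},\ b=b_0.
\end{array}$$
Formulation (F1) is that of \cite{Cao}, and (F4) is that of \cite{Jin} without any bound on the trace. The similarity formulation of \cite{Cao}, which we call (F5), is (F1) with $d_M-b$ replaced by $b-s_M$ in all three errors.

In each case $(M_\bz,b_\bz)$ is a minimiser and $J_\bz$ is the minimum. The matrix $M_\bz$ is unique by strong convexity. Comparison with $(0,b_0)$ gives $J_\bz\le1+|b_0|$, so $\|M_\bz\|_F\le R:=\sqrt{(1+|b_0|)/\gl}$. We split it according to $x=(\xi,u)$ and put
$$M_\bz=\begin{pmatrix}A_\bz&B_\bz\\B_\bz^\top&N_\bz\end{pmatrix},\qquad\tau_\bz=\sqrt2\,\|N_\bz\|_F,\qquad\beta_\bz=b_\bz-2\Tr N_\bz .$$
On a new pair, $d_{N_\bz}(u,u')-b_\bz$ has mean $-\beta_\bz$ and standard deviation $2\tau_\bz$.

\section{Asymptotic Generalisation Analysis}\label{sec:main}

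Let $U$ and $X$ be the matrices with rows $u_i^\top$ and $x_i^\top$. Let $\Omega_n$ be the event that $\sum_i|\xi_i|^2\le Cn$, that every label occurs at least $n/C$ times, and that the singular values of $U$ lie in $[\sqrt n/2,2\sqrt n]$. For a suitable $C$ it holds w.h.p. On $\Omega_n$ we have $\|X\|_\op\le C\sqrt n$, and hence for all $N\in\S^d$ and $B\in\R^{k\times d}$
\begin{equation}\label{eq:basic}
\frac1{n^2}\sum_{i,j}(u_i^\top Nu_j)^2\le16\|N\|_F^2,\qquad
\av\bigl(|\xi_i|+|\xi_j|\bigr)\bigl(|Bu_i|+|Bu_j|\bigr)\le C\|B\|_F .
\end{equation}
The centred diagonal terms form the vector $q(N)\in\R^n$ with $q_i(N)=u_i^\top Nu_i-\Tr N$. Its Gaussian counterpart is $\tilde q_i(N)=\sqrt2\langle H_i,N\rangle$, where the $H_i$ are independent standard Gaussian elements of $\S^d$. The two have the same covariance, $\EX q_i(N)q_i(N')=2\langle N,N'\rangle$.

\subsection{Bounding the Solutions}

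Put $\epsilon_n=(d/n)^{1/5}+d^{-1/4}$, which tends to zero. The first lemma combines a stability estimate in the manner of \cite{Bous} with rotation invariance.

\begin{lemma}\label{lem:flat}
In each of (F1)--(F5), $\|B_\bz\|_F+\|N_\bz\|_\op\le\epsilon_n$ w.h.p.
\end{lemma}
\begin{proof}
Fix $\zeta_1,\dots,\zeta_n$ as in $\Omega_n$ and write $M(U)$ for the solution. Take $U,\bar U$ in $\mathcal U=\{\|U\|_\op\le2\sqrt n\}$, with inputs $x_i,\bar x_i$, and let $\delta_i=x_i-\bar x_i$. Then
\begin{align*}
d_M(x_i,x_j)-d_M(\bar x_i,\bar x_j)&=(\delta_i-\delta_j)^\top M(x_i+\bar x_i-x_j-\bar x_j),\\
s_M(x_i,x_j)-s_M(\bar x_i,\bar x_j)&=\delta_i^\top Mx_j+\delta_j^\top M\bar x_i .
\end{align*}
Both $\sum_i|Mx_i|^2$ and $\sum_i|M\bar x_i|^2$ are at most $Cn\|M\|_F^2$. By the Cauchy--Schwarz inequality, the two objectives therefore differ by at most $C\|U-\bar U\|_F/\sqrt n$, for all $b$ and all $\|M\|_F\le R$. After minimisation over the admissible $b$, each objective is a convex function plus $\gl\|M\|_F^2$. Hence
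\begin{equation}\label{eq:stab}
\gl\|M(U)-M(\bar U)\|_F^2\le C\|U-\bar U\|_F/\sqrt n .
\end{equation}

Let $v$ be a unit vector in $\{0\}\times\R^d$. Rotating all the $u_i$ preserves their law and conjugates the solution. So $\EX|M(U)v|^2$ does not depend on $v$, and summing over a basis shows that it is at most $R^2/d$. For large $n$, the set $\mathcal U_v=\{U\in\mathcal U:|M(U)v|\le2R/\sqrt d\}$ thus has probability at least $1/2$. By Lemma \ref{lem:std}(a), $U$ is within distance $2\sqrt d$ of $\mathcal U_v$ except with probability $e^{-2d}$.

The unit sphere has a $1/2$-net of size at most $5^d$, and $5<e^2$. So w.h.p. $U\in\mathcal U$ and, by (\ref{eq:stab}), every $v$ in the net satisfies $|M(U)v|\le2R/\sqrt d+C(d/n)^{1/4}$. Twice this quantity bounds $\|B_\bz\|_\op$ and $\|N_\bz\|_\op$. Finally, $\|B_\bz\|_F\le\sqrt k\|B_\bz\|_\op$.
\end{proof}

By (\ref{eq:basic}) and its analogue in expectation, deleting $B_\bz$ changes the empirical and true errors by $o_P(1)$. The next lemma plays the role of the bound on the offset in \cite{Cao}.

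\begin{lemma}\label{lem:offset}
In (F1)--(F4), $\frac1n\sum_i|q_i(N_\bz)-\beta_\bz/2|\le C$ w.h.p. In (F5), $|b_\bz|\le C$ w.h.p.
\end{lemma}
\begin{proof}
For $t\in\R^n$ let $e_{ij}=[r_{ij}(t_i+t_j)]_+$. Let $i\ne j$ share one label and $l\ne m$ share another. Then
\begin{equation}\label{eq:four}
\begin{array}{rcl}
2t_i&=&2(t_i+t_j)-(t_j+t_l)-(t_j+t_m)+(t_l+t_m)\ \le\ 2e_{ij}+e_{jl}+e_{jm}+e_{lm},\\[2pt]
-2t_i&=&-(t_i+t_l)-(t_i+t_m)+(t_l+t_m)\ \le\ e_{il}+e_{im}+e_{lm}.
\end{array}
\end{equation}
Averaging over such quadruples gives $\|t\|_1/n\le C\av e_{ij}$ on $\Omega_n$. Take $t_i=\xi_i^\top A_\bz\xi_i+q_i(N_\bz)-\beta_\bz/2$, so that
\begin{equation}\label{eq:split}
d_{A_\bz\oplus N_\bz}(x_i,x_j)-b_\bz=t_i+t_j-2\xi_i^\top A_\bz\xi_j-2u_i^\top N_\bz u_j .
\end{equation}
By (\ref{eq:basic}), $\av e_{ij}\le\E_\bz(M_\bz,b_\bz)+C$, which is bounded. So is $\frac1n\sum_i|\xi_i^\top A_\bz\xi_i|$, and the first claim follows. For (F5) argue in the same way with $t_i=b_\bz/2$.
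\end{proof}

\begin{lemma}\label{lem:rad}
For $a,c>0$,
$$\EX\sup_{\|N\|_F\le a}\frac{\|q(N)\|_1}n\le Ca\Bigl(1+\frac d{\sqrt n}\Bigr),\qquad
\EX\sup_{\|N\|_F\le a,\ \|N\|_{\rm tr}\le c}\frac{\|q(N)\|_1}n\le C\Bigl(a+c\sqrt{\frac dn}\Bigr).$$
The first bound also holds for $\tilde q$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:std}(d), each expectation is at most $\sqrt2a+2\EX\sup_N\langle N,Z\rangle$, where $Z=\frac1n\sum_i\sigma_i(u_iu_i^\top-I)$ and the $\sigma_i$ are Rademacher signs. We have $\EX\|Z\|_F^2=d(d+1)/n$, and the same holds with $\sqrt2H_i$ in place of $u_iu_i^\top-I$. Splitting the sum according to the signs and using Lemma \ref{lem:std}(c) gives $\EX\|Z\|_\op\le C\sqrt{d/n}$.
\end{proof}

\subsection{Reducing the Empirical Error}

We first replace the cross terms by noise. In the next lemma $t$ and $N$ may depend on the whole sample. Below, $W$ is an independent standard normal variable.

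\begin{lemma}\label{lem:cross}
Let $\psi_{ij}(c)=[1+r_{ij}(t_i+t_j-2\xi_i^\top A\xi_j+c)]_+$. For every fixed $K$,
$$\sup\ \Bigl|\av\Bigl\{\psi_{ij}(-2u_i^\top Nu_j)-\EX_W\psi_{ij}\bigl(2\|N\|_FW\bigr)\Bigr\}\Bigr|\to0,$$
where the supremum is over $\|A\|_F\le K$, $\|t\|_1\le Kn$, $\|N\|_F\le K$ and $\|N\|_\op\le\epsilon_n$.
\end{lemma}
\begin{proof}
{\bf\em Step 1}: Every such $N$ has $\|N^2\|_F\le K\epsilon_n$ and $\|N^2\|_{\rm tr}\le K^2$. Applying Lemma \ref{lem:rad} and (\ref{eq:basic}) to $N^2$ gives
\begin{equation}\label{eq:orth}
\sup_N\frac1n\sum_i\bigl||Nu_i|^2-\|N\|_F^2\bigr|\to0,\qquad\sup_N\frac1{n^2}\sum_{i,l}(u_i^\top N^2u_l)^2\to0 .
\end{equation}
Moreover, for every integer $T$,
\begin{equation}\label{eq:char}
\sup_{|w|\le T}\Bigl|\frac1n\sum_je^{{\rm i}w^\top u_j}-e^{-|w|^2/2}\Bigr|\to0,
\end{equation}
because Lemma \ref{lem:std}(d), applied to $\pm\cos$ and $\pm\sin$, bounds the expectation by $CT\sqrt{d/n}$.

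Every subsequence has a further subsequence along which, almost surely, (\ref{eq:orth}) and (\ref{eq:char}) hold and $\Omega_n$ eventually occurs. Fix such an outcome. It suffices to prove convergence to zero along an arbitrary sequence of admissible triples $(A,t,N)$. The rest of the proof is deterministic.

{\bf\em Step 2}: Put $w_i=-2Nu_i$, $c_{ij}=w_i^\top u_j$ and $\varsigma=2\|N\|_F$. For fixed $\theta\in\R$ let $D_{ij}=e^{{\rm i}\theta c_{ij}}-e^{-\theta^2\varsigma^2/2}$. By (\ref{eq:orth}), all but $o(n^2)$ pairs $(i,l)$ satisfy, uniformly,
$$|w_i|^2=\varsigma^2+o(1),\qquad|w_l|^2=\varsigma^2+o(1),\qquad|w_i-w_l|^2=2\varsigma^2+o(1).$$
For these pairs, expanding the product and using (\ref{eq:char}) gives $\frac1n\sum_jD_{ij}\overline{D_{lj}}=o(1)$. For the others this average has modulus at most $4$. For any index sets $I,J$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:cut}
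\Bigl|\frac1{n^2}\sum_{i\in I,j\in J}D_{ij}\Bigr|^2\le\frac1n\sum_{j=1}^n\Bigl|\frac1n\sum_{i\in I}D_{ij}\Bigr|^2\le\frac1{n^2}\sum_{i,l=1}^n\Bigl|\frac1n\sum_{j=1}^nD_{ij}\overline{D_{lj}}\Bigr|\to0 .
\end{equation}
This is the codegree argument for quasi-random graphs \cite{CGW}. We claim that, for all sequences of sets $I,J$ and of $1$-Lipschitz functions $\psi$,
\begin{equation}\label{eq:rect}
\frac1{n^2}\sum_{i\in I,j\in J}\bigl\{\psi(c_{ij})-\EX_W\psi(\varsigma W)\bigr\}\to0 .
\end{equation}
Each summand has modulus at most $|c_{ij}|+\varsigma$. So by (\ref{eq:basic}),
\begin{equation}\label{eq:small}
\hbox{any $\delta n^2$ pairs contribute at most $C\sqrt\delta$,}
\end{equation}
even if $\psi$ varies with the pair. Passing to a subsequence, assume that $\varsigma$ and $|I||J|/n^2$ converge. If the second limit is zero, (\ref{eq:small}) applies. Otherwise, by (\ref{eq:cut}) and L\'evy's continuity theorem, the empirical law of $(c_{ij})_{i\in I,j\in J}$ has the same weak limit as $\varsigma W$. Its second moment is bounded by (\ref{eq:basic}). The convergence therefore holds in the $1$-Wasserstein distance, which proves (\ref{eq:rect}).

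{\bf\em Step 3}: Fix $T,\eta>0$. At most $Cn/T$ indices have $|t_i|+|\xi_i|>T$. By (\ref{eq:small}), the pairs involving them contribute $O(T^{-1/2})$, and adding the pairs $i=j$ changes the average by $o(1)$. Group the other indices by their label and by the cube of side $\eta$ that contains $(t_i,\xi_i)$. The number of groups is bounded independently of $n$. On a product of two groups, the $\psi_{ij}$ are within $C(1+T)\eta$ of one $1$-Lipschitz function, to which (\ref{eq:rect}) applies. Let $n\to\infty$, then $\eta\to0$, then $T\to\infty$.
\end{proof}

For $A\in\S^k$, $\beta\in\R$, $\tau\ge0$ and $v\in\R^n$ define the reduced empirical error
$$\hL(A,\beta,\tau,v)=\av\EX_W\bigl[1+r_{ij}\bigl(d_A(\xi_i,\xi_j)-\beta+v_i+v_j+\sqrt2\tau W\bigr)\bigr]_+ .$$
It is convex, and non-decreasing in $\tau$ by Jensen's inequality. It is $(2/n)$-Lipschitz in $v$ for $\|\cdot\|_1$, and $C$-Lipschitz in $(A,\beta,\tau)$ on $\Omega_n$. In (F1)--(F4), identity (\ref{eq:split}) and Lemmas \ref{lem:flat}, \ref{lem:offset} and \ref{lem:cross} give
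\begin{equation}\label{eq:reduce}
\E_\bz(M_\bz,b_\bz)=\hL\bigl(A_\bz,\beta_\bz,\tau_\bz,q(N_\bz)\bigr)+o_P(1).
\end{equation}
For the population version, let $\omega=(\zeta,G)$ with $G$ an independent standard normal variable. For a square-integrable function $h(\omega)$ and $0\le\varrho\le\infty$ put
\begin{align*}
L(A,\beta,\tau,h)&=\EX\bigl[1+r\bigl(d_A(\xi,\xi')-\beta+\tau(G+G'+\sqrt2W)+h(\omega)+h(\omega')\bigr)\bigr]_+,\\
\Gamma(A,\beta,\tau,\varrho)&=\inf\{L(A,\beta,\tau,h):\|h\|_2\le\varrho\}.
\end{align*}
Let $S(A)=\Gamma(A,0,0,\infty)$. Jensen's inequality, the substitution $f=\xi^\top A\xi+\EX[h\,|\,\zeta]$ and the density of $L^2$ in $L^1$ show that
\begin{equation}\label{eq:S}
S(A)=\inf_{f\in L^1}\EX\bigl[1-r\bigl(2\xi^\top A\xi'-f(\zeta)-f(\zeta')\bigr)\bigr]_+ .
\end{equation}
This is the error of the similarity $s_{2A}$ when every example chooses its own offset.

\begin{lemma}\label{lem:lln}
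Let $g\sim N(0,I_n)$ be independent of the sample and let $K$ be fixed. Uniformly over bounded sets of $(A,\beta,\tau,\varrho)$,
$$\min_{|v|\le\varrho\sqrt n}\hL(A,\beta,\tau,\tau g+v)\to\Gamma(A,\beta,\tau,\varrho),\qquad
\min_{\|v\|_1\le Kn}\hL(A,0,0,v)\ge S(A)-o_P(1).$$
\end{lemma}
\begin{proof}
All terms are Lipschitz in the parameters with constants $O_P(1)$, so we may fix the parameters. Put $\omega_i=(\zeta_i,g_i)$. For the upper bound take $v_i=h(\omega_i)$, where $h$ is nearly optimal and $\|h\|_2<\varrho$ (or $h=0$ if $\varrho=0$), and use the law of large numbers for U-statistics.

For the lower bounds let $D=1+r(d_A(\xi,\xi')-\beta+\tau(G+G'+\sqrt2W))$. Then
$$L(A,\beta,\tau,h)=\max_\alpha\bigl\{\EX[\alpha D]+2\EX[\phi_\alpha h]\bigr\},\qquad\phi_\alpha(\omega)=\EX[\alpha r\,|\,\omega],$$
where $\alpha(\omega,\omega',W)\in[0,1]$ is symmetric in $\omega,\omega'$. These $\alpha$ form a convex weak-$*$ compact subset of $L^\infty$. By the minimax theorem \cite{Sion}, some $\alpha$ satisfies $\Gamma=\EX[\alpha D]-2\varrho\|\phi_\alpha\|_2$. When $\varrho=\infty$ this means that $\phi_\alpha=0$ and $\Gamma=\EX[\alpha D]$. Evaluating $\alpha$ and $D$ at $(\omega_i,\omega_j,W)$, we get for every $v$
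$$\hL(A,\beta,\tau,\tau g+v)\ge\av\EX_W[\alpha_{ij}D_{ij}]+\frac2n\sum_i\hat\phi_iv_i,\qquad\hat\phi_i=\frac1{n-1}\sum_{j\ne i}r_{ij}\EX_W\alpha_{ij}.$$
The first term tends to $\EX[\alpha D]$. Hoeffding's inequality given $\omega_i$ and a union bound show that $\max_i|\hat\phi_i-\phi_\alpha(\omega_i)|\to0$. So the second term is at least $-2\varrho\|\phi_\alpha\|_2-o_P(1)$ when $|v|\le\varrho\sqrt n$. It is $o_P(1)$ when $\phi_\alpha=0$ and $\|v\|_1\le Kn$.
\end{proof}

We can now measure how much the diagonal terms can store. For $0\le\gamma<\infty$ put
$$\Lambda(A,\beta,\tau)=\Gamma(A,\beta,\tau,\tau\sqrt\gamma),\qquad\underline\Lambda(A,\beta,\tau)=\min_{0\le\tau_1\le\tau}\Lambda(A,\beta,\tau_1).$$
Both functions are Lipschitz.

\begin{lemma}\label{lem:gordon}
Let $\C$ be $\S^d$, its subspace of traceless matrices, or $\S^d_+$, and let $\kappa$ be $\frac12$, $\frac12$ or $\frac14$ respectively. Suppose that $\kappa d^2/n\to\gamma<\infty$. Fix $(A,\beta,\tau)$ and let $\Theta(\tau)=\{N\in\C:\sqrt2\|N\|_F\le\tau,\ \|N\|_\op\le\epsilon_n\}$. Then
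$$\underline\Lambda(A,\beta,\tau)-o_P(1)\le\min_{N\in\Theta(\tau)}\hL\bigl(A,\beta,\tau,q(N)\bigr)\le\Lambda(A,\beta,\tau)+o_P(1).$$
\end{lemma}
\begin{proof}
The function $F=\hL(A,\beta,\tau,\cdot)$ depends only on the $\zeta_i$, and we apply Lemmas \ref{lem:cgmt} and \ref{lem:univ} conditionally on them. By Lemma \ref{lem:univ} we may replace $q$ by $\tilde q$. With $\theta=\sqrt2N$ we have $\tilde q(N)=\Phi\theta$, where $\Phi$ is a standard Gaussian matrix with $n$ rows and $d(d+1)/2$ columns.

For a constant $T$ let $\psi(w)=\min_{|v|\le T\sqrt n}\{F(v)-w^\top v\}$, which is concave and continuous. The function $F$ is convex and $(2/\sqrt n)$-Lipschitz for $|\cdot|$. Hence, if $p\in\R^n$, $a\ge0$ and $|p|+a\le T\sqrt n$, the minimax theorem gives
\begin{equation}\label{eq:dual}
\begin{aligned}
\max_{|w|\le2/\sqrt n}\bigl\{w^\top p-a|w|+\psi(w)\bigr\}&=\min_{|v|\le T\sqrt n}\Bigl\{F(v)+\frac2{\sqrt n}\bigl[|p-v|-a\bigr]_+\Bigr\}\\
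&=\min_{|v-p|\le a}F(v)=:m(p,a).
\end{aligned}
\end{equation}
Let $g\in\R^n$ and $H\in\S^d$ be independent and standard Gaussian. As $d^2=O(n)$, we can choose $T$ so that w.h.p. $\tau\|\Phi\|_\op$ and $\tau(|g|+\|H\|_F)$ are at most $T\sqrt n$. By (\ref{eq:dual}) with $a=0$, w.h.p. $\min_\theta F(\Phi\theta)=\min_\theta\max_w\{w^\top\Phi\theta+\psi(w)\}$. The set $\Theta(\tau)$ is convex and compact. By Lemma \ref{lem:cgmt}, it therefore suffices to prove both bounds for
$$Q=\min_{\theta\in\sqrt2\Theta(\tau)}\ \max_{|w|\le2/\sqrt n}\bigl\{\|\theta\|_F\,g^\top w-|w|\langle H,\theta\rangle+\psi(w)\bigr\}.$$

Let $\Pi$ be the projection of $H$ onto $\C$. Then $\EX\|\Pi\|_F^2\sim\kappa d^2$; for $\S^d_+$ this follows from the symmetry between $H$ and $-H$. Since $\|\Pi\|_F$ is a $1$-Lipschitz function of $H$, we get $\|\Pi\|_F/d\to\sqrt\kappa$ and $\|\Pi\|_F/\sqrt n\to\sqrt\gamma$. Also $\|\Pi\|_\op\le2\|H\|_\op=O_P(\sqrt d)$, so $\theta=\tau\Pi/\|\Pi\|_F$ is feasible w.h.p. Every $\theta\in\C$ satisfies $\langle H,\theta\rangle\le\|\theta\|_F\|\Pi\|_F$, with equality for this choice. By (\ref{eq:dual}), w.h.p.
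$$\min_{0\le\tau_1\le\tau}m\bigl(\tau_1g,\tau_1\|\Pi\|_F\bigr)\le Q\le m\bigl(\tau g,\tau\|\Pi\|_F\bigr).$$
On the left use $F\ge\hL(A,\beta,\tau_1,\cdot)$, and then apply Lemma \ref{lem:lln} to both sides.
\end{proof}

\subsection{Exact Generalisation Errors}

For (F1) and (F2) put $\A=\S^k$ and $\kappa=\frac12$. For (F3) put $\A=\S^k_+$ and $\kappa=\frac14$. The limiting problem for $0\le\gamma<\infty$ is
\begin{equation}\label{eq:limit}
V_\gamma=\min\Bigl\{L(A,\beta,\tau,h)+\gl\Bigl(\|A\|_F^2+\frac{\tau^2}2\Bigr):\ A\in\A,\ \beta\in\R,\ \tau\ge0,\ \|h\|_2\le\tau\sqrt\gamma\Bigr\}.
\end{equation}
At $\gamma=0$, Jensen's inequality forces $\tau=0$, and we recover the population problem for the original task. We also put $V_\infty=\min_{A\in\A}\{S(A)+\gl\|A\|_F^2\}$ and denote the unique minimiser by $A_\infty$.

\begin{lemma}\label{lem:limit}
Problem (\ref{eq:limit}) has a minimiser $(A_\gamma,\beta_\gamma,\tau_\gamma,h_\gamma)$, and $A_\gamma,\tau_\gamma$ are unique. If $\tau_\gamma>0$, then $\beta_\gamma,h_\gamma$ are also unique and $\EX h_\gamma=0$. As $\gamma\to\infty$, we have $V_\gamma\downarrow V_\infty$, $A_\gamma\to A_\infty$ and $\tau_\gamma\to0$.
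\end{lemma}
\begin{proof}
The problem is convex with a continuous objective. Its sublevel sets are bounded because $r$ takes both signs. So a minimiser exists by weak compactness, and the penalty makes $A_\gamma$ and $\tau_\gamma$ unique.

Let $\tau_\gamma>0$. Averaging over $W$ makes the hinge strictly convex, so $h_\gamma-\beta_\gamma/2$ is unique. If $\EX h_\gamma\ne0$, the pair $(\beta_\gamma-2\EX h_\gamma,\,h_\gamma-\EX h_\gamma)$ gives a minimiser at which the constraint on $h$ is slack. By convexity it stays optimal when that constraint is removed. But $(A_\gamma,\beta_\gamma,0,\EX[h_\gamma|\zeta])$ is strictly better, by Jensen's inequality. Hence $\EX h_\gamma=0$, which determines $\beta_\gamma$.

Jensen's inequality and strong convexity also give
$$V_\gamma\ge S(A_\gamma)+\gl\|A_\gamma\|_F^2+\gl\tau_\gamma^2/2\ge V_\infty+\gl\|A_\gamma-A_\infty\|_F^2+\gl\tau_\gamma^2/2 .$$
Conversely, $(A_\infty,0,\|h\|_2/\sqrt\gamma,h)$ is feasible for every $h$, so $\limsup_{\gamma\to\infty}V_\gamma\le V_\infty$.
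\end{proof}

\begin{theorem}\label{thm:main}
Consider (F1), (F2) or (F3), and suppose that $\kappa d^2/n\to\gamma\in[0,\infty)$. Then $A_\bz\to A_\gamma$, $\|B_\bz\|_F\to0$, $\tau_\bz\to\tau_\gamma$, and
$$\E_\bz(M_\bz,b_\bz)\to L(A_\gamma,\beta_\gamma,\tau_\gamma,h_\gamma),\qquad\E(M_\bz,b_\bz)\to L(A_\gamma,\beta_\gamma,\tau_\gamma,0).$$
If $\tau_\gamma>0$, then also $\beta_\bz\to\beta_\gamma$ and $\mathcal R(M_\bz,b_\bz)\to\PR\{r(d_{A_\gamma}(\xi,\xi')-\beta_\gamma+2\tau_\gamma W)\ge0\}$.
\end{theorem}
\begin{proof}
We bound $J_\bz$ from above and from below, and then evaluate the true error.

{\bf\em Step 1}: Apply Lemma \ref{lem:gordon} at $(A_\gamma,\beta_\gamma,\tau_\gamma)$, with the traceless matrices for (F1) and (F2) and with $\S_+^d$ for (F3). Let $N$ attain the minimum there. By Lemma \ref{lem:rad}, $\|q(N)\|_1/n=O_P(1)$, so Lemma \ref{lem:cross} gives
$$\E_\bz(A_\gamma\oplus N,\ \beta_\gamma+2\Tr N)\le\hL(A_\gamma,\beta_\gamma,\tau_\gamma,q(N))+o_P(1)\le\Lambda(A_\gamma,\beta_\gamma,\tau_\gamma)+o_P(1).$$
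Since $\|N\|_F^2\le\tau_\gamma^2/2$, this proves $J_\bz\le V_\gamma+o_P(1)$ for (F1) and (F3). For (F2) use the offset $b_0$ and the matrix $A_\gamma\oplus(N+cI)$ with $c=(b_0-\beta_\gamma)/(2d)$. The penalty grows by $O(1/d)$, and
\begin{equation}\label{eq:identity}
c|u_i-u_j|^2-b_0=-\beta_\gamma+c\bigl(|u_i-u_j|^2-2d\bigr).
\end{equation}
The last term is $O(d^{-1/2})$ in $L^2$, so the same bound holds.

{\bf\em Step 2}: Now take $\C=\S^d$ for (F1) and (F2), and $\C=\S^d_+$ for (F3). By Lemmas \ref{lem:offset} and \ref{lem:rad}, $\beta_\bz=O_P(1)$. So, outside an event of arbitrarily small probability, $(A_\bz,\beta_\bz,\tau_\bz)$ lies in a fixed compact set. Round it to a point $(A,\beta,\tau)$ of a finite grid of mesh $\eta$, rounding $\tau_\bz$ upwards. By Lemma \ref{lem:flat}, $N_\bz\in\Theta(\tau)$ w.h.p. Use (\ref{eq:reduce}) and the lower bound of Lemma \ref{lem:gordon} at each grid point, and then let $\eta\to0$. This gives
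$$J_\bz\ge\Psi(A_\bz,\beta_\bz,\tau_\bz)-o_P(1),\qquad\Psi(A,\beta,\tau)=\underline\Lambda(A,\beta,\tau)+\gl\bigl(\|A\|_F^2+\tau^2/2\bigr).$$
The function $\Psi$ is continuous and coercive on $\A\times\R\times[0,\infty)$. At a minimiser of $\Psi$ we have $\underline\Lambda=\Lambda$, since otherwise lowering $\tau$ would lower $\Psi$. So $\min\Psi=V_\gamma$, attained exactly at the optimal triples of (\ref{eq:limit}). By Step 1, $J_\bz\to V_\gamma$ and the distance from $(A_\bz,\beta_\bz,\tau_\bz)$ to these triples tends to zero. Subtracting the penalty from $J_\bz$ gives the limit of the empirical error.

{\bf\em Step 3}: For fixed $N$, the variable $d_N(u,u')-2\Tr N$ is independent of $(\zeta,\zeta')$. It has the law of $2\sum_l\mu_l(g_l^2-1)$, where the $\mu_l$ are the eigenvalues of $N$ and the $g_l$ are independent standard normal variables. For $N=N_\bz$ we have $\sum_l|\mu_l|^3\le\epsilon_nR^2$ w.h.p. By Lyapunov's theorem and the bound on the variance, this law tends to $N(0,4\tau_\gamma^2)$ in the $1$-Wasserstein distance. That is also the law of $\tau_\gamma(G+G'+\sqrt2W)$. Hence $\E(M_\bz,b_\bz)=L(A_\gamma,\beta_\bz,\tau_\gamma,0)+o_P(1)$.

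If $\tau_\gamma=0$, all optimal $\beta$ give the same value of $L$, and we are done. If $\tau_\gamma>0$, then $\beta_\bz\to\beta_\gamma$ by Lemma \ref{lem:limit}. The limiting score then has no atoms, so $\mathcal R$ converges as well.
\end{proof}

\begin{theorem}\label{thm:plateau}
Consider (F1), (F2) or (F3), and suppose that $n/d\to\infty$ and $n/d^2\to0$. Then
$$\|M_\bz-A_\infty\oplus0\|_F\to0,\qquad\E_\bz(M_\bz,b_\bz)\to S(A_\infty),$$
and $\E(M_\bz,b_\bz)-\E_\bz(M_\bz,b_\bz)\ge V_0-V_\infty-o_P(1)$.
\end{theorem}
\begin{proof}
Fix $0<\gamma<\infty$ and restrict $M$ to $\xi$ and the first $\lfloor\sqrt{\gamma n/\kappa}\rfloor$ coordinates of $u$. The previous proof gives $J_\bz\le V_\gamma+o_P(1)$. By Lemma \ref{lem:limit}, $J_\bz\le V_\infty+o_P(1)$.

In the other direction put $v_i=q_i(N_\bz)-\beta_\bz/2$. By (\ref{eq:reduce}), the monotonicity of $\hL$ in $\tau$, and Lemmas \ref{lem:offset} and \ref{lem:lln},
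$$\E_\bz(M_\bz,b_\bz)\ge\hL(A_\bz,0,0,v)-o_P(1)\ge S(A_\bz)-o_P(1).$$
Thus $J_\bz\ge V_\infty+\gl\|M_\bz-A_\infty\oplus0\|_F^2-o_P(1)$, which proves both limits. Finally, Jensen's inequality given $(\zeta,\zeta')$ shows that $\E(M_\bz,b_\bz)\ge L(A_\bz,\beta_\bz,0,0)\ge V_0-\gl\|A_\bz\|_F^2$.
\end{proof}

The other two formulations behave differently. For (F4), let $\ell(A,\beta)=L(A,\beta,0,0)$ on the set $A\in\S_+^k$, $\beta\le b_0$. For (F5), let $\ell(A,\beta)=\EX[1-r(\xi^\top A\xi'-\beta)]_+$ on $\S^k\times\R$. In each case let $(A^\circ,\beta^\circ)$ minimise $\ell(A,\beta)+\gl\|A\|_F^2$, with minimum $V^\circ$.

\begin{theorem}\label{thm:safe}
Consider (F4) or (F5), and suppose only that $n/d\to\infty$. Then $\|M_\bz-A^\circ\oplus0\|_F\to0$, and the empirical and true errors both tend to $\ell(A^\circ,\beta^\circ)$.
\end{theorem}
\begin{proof}
We have $J_\bz\le V^\circ+o_P(1)$. For (F5) compare with $(A^\circ\oplus0,\beta^\circ)$. For (F4) compare with $A^\circ\oplus cI$, where $c=(b_0-\beta^\circ)/(2d)\ge0$, as in (\ref{eq:identity}).

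In (F4), $q_i(N_\bz)-\beta_\bz/2=u_i^\top N_\bz u_i-b_0/2$. Since $N_\bz$ is PSD, Lemma \ref{lem:offset} and $\Omega_n$ give $\frac14\Tr N_\bz\le\frac1n\sum_iu_i^\top N_\bz u_i\le C$ w.h.p. Hence $-C\le\beta_\bz\le b_0$ and $\|N_\bz\|_F^2\le\|N_\bz\|_\op\Tr N_\bz\le C\epsilon_n$. The second bound of Lemma \ref{lem:rad} gives $\|q(N_\bz)\|_1/n\to0$. By (\ref{eq:reduce}) and Lemma \ref{lem:lln}, the empirical error is $\ell(A_\bz,\beta_\bz)+o_P(1)$.

In (F5), write $\beta_\bz$ for $b_\bz$, which is bounded w.h.p. Apply Lemma \ref{lem:cross} to $A_\bz/2$, $N_\bz/2$ and $t_i=b_\bz/2$, and remove $W$ by Jensen's inequality. The law of large numbers for U-statistics holds uniformly over bounded $(A,\beta)$ by the Lipschitz property. So the empirical error is at least $\ell(A_\bz,\beta_\bz)-o_P(1)$.

In both cases $J_\bz\ge V^\circ+\gl\|M_\bz-A^\circ\oplus0\|_F^2-o_P(1)$. It follows that the matrix converges, and that the empirical error and $\ell(A_\bz,\beta_\bz)$ tend to $\ell(A^\circ,\beta^\circ)$. The true error differs from $\ell(A_\bz,\beta_\bz)$ by at most $C(\|B_\bz\|_F+\|N_\bz\|_F)$.
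\end{proof}

In (F4) positivity supplies a trace bound for free, an effect known from trace regression \cite{Slawski}. Theorem \ref{thm:main} shows that a single unpenalised scalar removes it.

\section{Examples and Discussion}\label{sec:exm}

Let $\Delta_\gamma$ be the limit of the true error minus the empirical error in Theorem \ref{thm:main}. Jensen's inequality gives $L(A_\gamma,\beta_\gamma,\tau_\gamma,0)\ge V_0-\gl\|A_\gamma\|_F^2$, and $L$ is $2$-Lipschitz in $h$. Therefore
\begin{equation}\label{eq:gap}
V_0-V_\gamma+\gl\tau_\gamma^2/2\ \le\ \Delta_\gamma\ \le\ 2\tau_\gamma\sqrt\gamma .
\end{equation}
In particular $\tau_\gamma\le4\sqrt\gamma/\gl$ and $\Delta_\gamma\le8\gamma/\gl$. The first example shows that a positive gap is typical. Its assumption $A_0\ne0$ says, by convexity, that some admissible matrix achieves a smaller true error than the zero matrix.

\begin{example}[Gaussian mixtures]\label{exm:generic}
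Suppose that, given each label, $\xi$ has an everywhere positive density, and that $A_0\ne0$. Then in (F1)--(F3) the gap between the true and empirical errors tends to zero if and only if $n/d^2\to\infty$. In (F4) and (F5) it tends to zero whenever $n/d\to\infty$.
\end{example}
\begin{proof}
Pass to subsequences along which $d^2/n$ converges in $[0,\infty]$. By (\ref{eq:gap}) and Theorems \ref{thm:main}--\ref{thm:safe}, it suffices to show that $V_\gamma<V_0$ for every $\gamma>0$.

Let $D=1+r(d_{A_0}(\xi,\xi')-\beta_0)$ and $\phi(\zeta)=\EX[r{\bf1}_{D>0}\,|\,\zeta]$. Given $\zeta$, the variable $D$ has no atoms, so $\phi$ is continuous in $\xi$. Let $\xi$ go to infinity along a direction $e$ with $e^\top A_0e\ne0$. Then $\phi$ tends to $\PR\{y'=y\,|\,y\}$ or to $-\PR\{y'\ne y\,|\,y\}$. Hence $\|\phi\|_2>0$. For $h=-\tau\sqrt\gamma\,\phi/\|\phi\|_2$, dominated convergence gives
$$L(A_0,\beta_0,\tau,h)=L(A_0,\beta_0,0,0)-2\tau\sqrt\gamma\,\|\phi\|_2+o(\tau)\qquad(\tau\to0).$$
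For small $\tau$ this gain exceeds the penalty $\gl\tau^2/2$.
\end{proof}

The damage can be nearly total, and a new choice of threshold does not repair it.

\begin{example}[The label is a feature]\label{exm:chance}
Let $y$ be uniform on $\{\pm1\}$, let $\vartheta$ be independent and uniform on $\{4,4^2,\dots,4^m\}$, and let $\xi=(y\vartheta,y)$ and $b_0=1$. Suppose that $n/d\to\infty$ and $n/d^2\to0$. For every $\gl>0$, the solutions of (F1)--(F3) satisfy
$$\inf_{b\in\R}\mathcal R(M_\bz,b)\ge\frac12-\frac3{2m}-o_P(1),$$
while those of (F4) and (F5) satisfy $\mathcal R(M_\bz,b_\bz)\le\gl+o_P(1)$.
\end{example}
\begin{proof}
In Theorem \ref{thm:safe}, $\ell$ vanishes at $({\rm diag}(0,\frac12),1)$ for (F4) and at $({\rm diag}(0,1),0)$ for (F5). So $V^\circ\le\gl$, which gives the second claim.

Put $w=(\vartheta,1)^\top$. Then $r\xi^\top A\xi'=w^\top Aw'$, and $r(f(\zeta)+f(\zeta'))$ has mean zero given $w,w'$. By (\ref{eq:S}) and Jensen's inequality, $S(A)=\EX[1-2w^\top Aw']_+$. The optimality condition says that $A_\infty$ is the projection onto $\A$ of $Z=\gl^{-1}\EX[\alpha\,ww'^\top]$, where $\alpha(w,w')\in[0,1]$ is a symmetric subgradient of the hinge. The function $\alpha$ is not identically zero, since that would give $A_\infty=0$ and then $\alpha=1$.

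Thus $Z$ has positive entries, and its columns lie in the cone $\{0\le v_2\le v_1/4\}$. Either $A_\infty=Z$, or $A_\infty$ is a positive multiple of $ee^\top$, where $e$ is the Perron vector of $Z$ and lies in the same cone. In both cases $A=A_\infty$ has $A_{11}>0$, $0\le A_{12}\le A_{11}/4$ and $0\le A_{22}\le A_{11}/16$. Therefore
$$|\vartheta-\vartheta'|\le\sqrt{d_A(\xi,\xi')/A_{11}}\le\vartheta+\vartheta'+\tfrac12 .$$
If $\vartheta\ne\vartheta'$ and $\mu=\max(\vartheta,\vartheta')$, the middle term lies in $[3\mu/4,3\mu/2]$. These intervals remain disjoint after a slight enlargement, so a threshold meets at most one of them.

By Theorem \ref{thm:plateau}, $d_{M_\bz}(x,x')-2\Tr N_\bz-d_A(\xi,\xi')\to0$ on a new pair. For any $b$, the decision therefore agrees with a function of $(\vartheta,\vartheta')$, except on an event of probability $o_P(1)$ that does not depend on $b$, and except when $\vartheta=\vartheta'$ or $\mu$ takes one particular value. The last two cases have total probability at most $3/m$. Since $r$ is a uniform sign independent of $(\vartheta,\vartheta')$, the first claim follows.
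\end{proof}

By Lemma \ref{lem:limit} and (\ref{eq:gap}), the weight $\tau_\gamma$ on the irrelevant features vanishes both as $\gamma\to0$ and as $\gamma\to\infty$. It can be positive only in between, which has the following consequence.

\begin{example}[More data can hurt]\label{exm:bump}
Let $\xi$ be uniform on $\{\pm3,\pm4\}$, let $y={\rm sign}\,\xi$, and let $\gl$ be small enough. In (F1)--(F3), the limit $e_\gamma$ of $\mathcal R(M_\bz,b_\bz)$ satisfies $e_0=0$, $e_\gamma>0$ for all large $\gamma$, and $e_\gamma\to0$ as $\gamma\to\infty$.
\end{example}
\begin{proof}
Here $A$ is a scalar, and $V_0$ and $V_\infty$ are the values of finite-dimensional soft-margin problems. Their hard-margin versions are feasible, as shown below, and have Lagrange multipliers proportional to $\gl$. For small $\gl$ the multipliers are less than the probabilities of the pairs, so the two versions have the same minimisers.

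For $V_0$ the binding constraints are $A-\beta\le-1$ and $36A-\beta\ge1$. So $A_0=2/35$, the hinge error is zero, and $e_0=0$. For $V_\infty$, written as in (\ref{eq:S}), the constraints include
$$2f(\pm3)\le18A-1,\qquad f(3)+f(-3)\ge1-18A .$$
These force $A\ge1/18$, and $A=1/18$ is feasible with $f=0$. At that value they force $f(\pm3)=0$, and the pairs $(\pm4,\pm3)$ then give $|f(\pm4)|\le1/3$. Since $1/18<2/35$, we have $V_\infty<V_0$. So $\tau_\gamma>0$ for large $\gamma$, and then $e_\gamma>0$ by Theorem \ref{thm:main}.

Put $f_\gamma=A_\gamma\xi^2+\EX[h_\gamma|\xi]-\beta_\gamma/2$. By Jensen's inequality and Lemma \ref{lem:limit}, $(A_\gamma,f_\gamma)$ is a minimising family for $V_\infty$ as $\gamma\to\infty$. It is bounded by (\ref{eq:four}), so $\limsup|\EX f_\gamma|\le1/6$. As $\EX h_\gamma=0$, we have $\beta_\gamma=25A_\gamma-2\EX f_\gamma$, whose limit points lie in $[19/18,31/18]$. Under $A_\infty=1/18$, pairs with equal labels are at distance at most $1/18$ and the others at distance at least $2$. Since $\tau_\gamma\to0$, we conclude that $e_\gamma\to0$.
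\end{proof}

Non-monotone learning curves are familiar from least-squares regression near its interpolation threshold \cite{Nakkiran}. In Example \ref{exm:bump} the rise occurs with $\gl$ fixed, when the training pairs outnumber the parameters by a factor of order $d^2$.

The theorems also compare the formulations directly. Without the PSD constraint, fixing the offset achieves nothing: (F1) and (F2) have the same limits, because a small multiple of the identity acts as an offset. With a learned offset, the PSD constraint is worth exactly a doubling of the sample. More precisely, if $d^2/(4n)\to\gamma<\infty$ and the minimiser $A_\gamma$ over $\S^k$ is PSD, then (F3) with $n$ examples has the same limiting errors as (F1) with $2n$ examples. Only the two restrictions together remove the need for order $d^2$ examples.

\section{Conclusion and Discussion}\label{sec:end}

We have determined the high-dimensional limits of Frobenius-regularised metric and similarity learning with irrelevant Gaussian features. Five formulations that share one Rademacher bound fall into three groups, with effective dimensions $d^2/2$, $d^2/4$ and at most of order $d$. Three questions are left open.

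Firstly, we assumed that the irrelevant features are isotropic and Gaussian. For other independent coordinates, the variance of $u^\top Nu$ involves the diagonal of $N$ and the fourth moment. We expect the limit for (F3) to depend on that moment, but we have not proved this.

Secondly, $\gl$ and $k$ are fixed, and our results give no rates. They do not cover $n\asymp d$, where the cross terms can also be fitted. For $d\ll n\ll d^2$ we have identified the limit of the matrix but not that of $\beta_\bz$, which is why Theorem \ref{thm:plateau} only bounds the true error from below.

Finally, Lemma \ref{lem:flat} uses the strong convexity and the rotation invariance of the Frobenius penalty. Exact limits for the trace, mixed and $L^1$ penalties of \cite{Cao}, with $\gl$ decreasing in $d$, would require a substitute for it.

\section*{Appendix}

The first two lemmas below are quoted from the literature. The first collects standard facts; see \cite{BLM,LT,Vershynin}.

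\begin{lemma}\label{lem:std}
Let $g$ be a standard Gaussian vector.
\begin{itemize}
\item[(a)] If $\PR\{g\in\mathcal U\}\ge1/2$, then $\PR\{{\rm dist}(g,\mathcal U)>t\}\le e^{-t^2/2}$.
\item[(b)] ${\rm Var}f(g)\le\EX|\nabla f(g)|^2$ for locally Lipschitz $f$.
\item[(c)] The singular values of a standard Gaussian $n\times d$ matrix $U$ are within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$, and $\EX\|U^\top U-nI\|_\op\le C(\sqrt{nd}+d)$.
\item[(d)] If the $z_i$ are i.i.d., the $\sigma_i$ are independent Rademacher signs and $\psi$ is $1$-Lipschitz, then
$$\EX\sup_f\Bigl\{\frac1n\sum_i\psi(f(z_i))-\EX\psi(f(z_1))\Bigr\}\le2\,\EX\sup_f\frac1n\sum_i\sigma_if(z_i).$$
\end{itemize}
\end{lemma}

\begin{lemma}[Convex Gaussian min-max theorem \cite{Gordon,TOH}]\label{lem:cgmt}
Let $S_1\subset\R^p$ and $S_2\subset\R^n$ be convex and compact, and let $\psi$ be continuous and convex-concave on $S_1\times S_2$. Let $\Phi\in\R^{n\times p}$, $g\in\R^n$ and $H\in\R^p$ have independent standard normal entries, and put
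$$P=\min_{\theta\in S_1}\max_{w\in S_2}\{w^\top\Phi\theta+\psi(\theta,w)\},\qquad
Q=\min_{\theta\in S_1}\max_{w\in S_2}\{|\theta|g^\top w-|w|H^\top\theta+\psi(\theta,w)\}.$$
Then $\PR\{P<c\}\le2\PR\{Q\le c\}$ and $\PR\{P>c\}\le2\PR\{Q\ge c\}$ for every $c\in\R$.
\end{lemma}

The universality theorems of \cite{MS,BM} concern sums of losses over single examples. We need a version for functions that do not split in this way. Its proof follows their method of smoothing the minimum and approximating by polynomials.

\begin{lemma}\label{lem:univ}
Suppose that $d^2=O(n)$. Let $K$ be fixed and let $\Theta$ be a non-empty compact subset of $\{N\in\S^d:\|N\|_F\le K,\ \|N\|_\op\le\epsilon_n\}$. Uniformly over all $F:\R^n\to\R$ with $|F(v)-F(\bar v)|\le\frac2n\|v-\bar v\|_1$,
$$\EX\Bigl|\min_{N\in\Theta}F(q(N))-\min_{N\in\Theta}F(\tilde q(N))\Bigr|\to0 .$$
\end{lemma}
\begin{proof}
As functions of $U$ and of $(H_i)$, the two minima have squared gradients at most $16K^2\|U\|_\op^2/n^2$ and $8K^2/n$. By Lemma \ref{lem:std}(b) their variances are $O(1/n)$, so it suffices to compare their means.

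Let $\mathcal N\subset\Theta$ be an $\eta$-net for $\|\cdot\|_F$ with $\log|\mathcal N|\le d^2\log(1+2K/\eta)$. By Lemma \ref{lem:rad}, restricting to $\mathcal N$ changes each mean by at most $C\eta$. Replacing the minimum over $\mathcal N$ by
$$-\frac1{\nu n}\log\sum_{N\in\mathcal N}e^{-\nu nF(q(N))},$$
and likewise for $\tilde q$, costs at most $C\nu^{-1}\log(1+2K/\eta)$. So it suffices to compare these smoothed minima for fixed $\eta$ and $\nu$.

Replace $q_i$ by $\tilde q_i$ for one index at a time. At step $i$, condition on all other variables, and let $v(N)$ be the current vector with its $i$th entry set to zero. Define a probability measure $\pi(N)\propto e^{-\nu nF(v(N))}$ on $\mathcal N$. Let $f_N(t)=\nu n\{F(v(N))-F(v(N)+te_i)\}$, where $e_i$ is the $i$th coordinate vector. Each $f_N$ is $2\nu$-Lipschitz and vanishes at zero. The step changes the conditional mean by $(\nu n)^{-1}(\EX\log Y-\EX\log\tilde Y)$, where
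$$Y=\sum_N\pi(N)e^{f_N(q_i(N))},\qquad\tilde Y=\sum_N\pi(N)e^{f_N(\tilde q_i(N))}.$$
There are $n$ steps. It remains to show that $\EX\log Y-\EX\log\tilde Y\to0$ uniformly over all such $\pi$ and $(f_N)$.

Diagonalising $N$ gives $\EX e^{a|q_i(N)|}\le2e^{2a^2K^2}$ whenever $0\le a\epsilon_n\le1/4$, and the same bound holds for $\tilde q_i$. Let $Y_T$ be $Y$ with each $q_i(N)$ clipped to $[-T,T]$, and define $\tilde Y_T$ likewise. For large $n$, Jensen's inequality shows that $\EX Y^{-2}$ and $\EX Y_T^{-2}$ are at most $\sup_N\EX e^{4\nu|q_i(N)|}\le C_\nu$, and that
$$\EX(Y-Y_T)^2\le\sup_N\EX\bigl[e^{4\nu|q_i(N)|}{\bf1}_{|q_i(N)|>T}\bigr]\le C_\nu e^{-T}.$$
Since $|\log Y-\log Y_T|\le|Y-Y_T|(Y^{-1}+Y_T^{-1})$, clipping changes $\EX\log Y$ by at most $2C_\nu e^{-T/2}$. The same holds for $\tilde Y$. We may therefore fix $T$.

Both $Y_T$ and $\tilde Y_T$ lie in $[e^{-2\nu T},e^{2\nu T}]$, where the logarithm is a uniform limit of polynomials. So we need only $\EX Y_T^m-\EX\tilde Y_T^m\to0$ for each fixed $m$. Expanding the power writes $Y_T^m$ as an average of functions of $(q_i(N_1),\dots,q_i(N_m))$, whose bounds and Lipschitz constants depend only on $m$, $\nu$ and $T$.

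Take any sequence of $m$-tuples from $\Theta$, and pass to a subsequence along which their inner products converge. A fixed linear combination of $N_1,\dots,N_m$ has bounded Frobenius norm and vanishing spectral norm. By Lyapunov's theorem and the Cram\'er--Wold device, $(q_i(N_l))_{l\le m}$ and $(\tilde q_i(N_l))_{l\le m}$ have the same Gaussian limit. Their bounded-Lipschitz distance therefore tends to zero uniformly over the tuples, as required.
\end{proof}

\end{document}
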